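# A KALMAN–HALPERN ALGORITHM AND NEAR-MATCHING DETERMINISTIC LOWER BOUNDS FOR SPLIT TRI-EQUILIBRIUM PROBLEMS WITH REGULAR SOLUTION PATHS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Halpern-type algorithms converge strongly, but slowly, to the solution of a split tri-equilibrium problem nearest to the anchor. We ask how fast a deterministic algorithm can be when the regularization path lies in a ball of a given reproducing kernel Hilbert space. We construct a Halpern-type algorithm whose error is bounded through a Riccati recursion. In infinite dimension, under a mild Hölder-type condition on the kernel, no deterministic algorithm improves its worst-case bound after $n$ evaluations by more than a factor $O(\sqrt n)$. Moreover, whatever accuracy such an algorithm guarantees with $n$ evaluations, ours guarantees up to a constant with $O(n\log n)$. For a family of contractions evaluated in a prescribed order, the Riccati bound is exactly the deterministic minimax error. As applications, paths of integer Sobolev order $p\ge2$ have optimal error of order $n^{1/2-p}$, and paths that are superpositions of unknown real powers, bounded away from exponent zero, require $\log^{4+o(1)}(1/\varepsilon)$ evaluations.

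2020 Mathematics Subject Classification. 47H09; 47J25; 65Y20; 46E22.

Key words and phrases. split equilibrium; trifunction; Halpern iteration; oracle complexity; reproducing kernel; Riccati recursion.

## 1. INTRODUCTION

The split equilibrium problem of He [2] couples two equilibrium problems through a bounded linear operator. Abed and Hashoosh [1] extended it to trifunctions and proved that a Halpern-type algorithm converges strongly to the solution $q$ nearest to the anchor. They observe an error of order $1/n$ and regard it as the price of strong convergence. This raises the question of what the unavoidable price of computing $q$ is. Four lines of research bear on it.

The first line concerns strong convergence. Browder [3] showed that the fixed points $x(t)$ of the anchored mappings tend to $q$ as the anchor weight $t$ tends to zero. Halpern's iteration [4] and its split versions [1, 5] follow this path. These results give no rate.

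The second line concerns rates. Lieder [6] and Park and Ryu [7] obtained exact bounds for the residual, which does not control the distance to $q$. Barros, Guigues, Behling and Santos [8] bounded that distance under Hölder error bounds.

The third line exploits regularity of a path. It includes power series endgames [9] and Richardson extrapolation in the regularization parameter [10]. Each of these methods is designed for a particular kind of expansion.

The fourth line tracks solutions that move with a parameter, by prediction and correction [11] or by an internal model of the motion [12]. Madden, Becker and Dall'Anese [13] gave lower bounds for first-order methods under bounded drift.

To our knowledge, none of these lines determines what a general regularity assumption on the path is worth to an arbitrary algorithm. We answer this for assumptions given by a Hilbert norm. The answer is a number $G_n$ computed from the reproducing kernel alone. The contributions are as follows.

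- (C1) We construct a Halpern-type algorithm with prescribed coefficients whose error is at most $RG_n$ when the path has norm at most $R$ (Theorem 3.1).
- (C2) For families of contractions on an infinite-dimensional space, evaluated in a prescribed order, the algorithm is exactly minimax optimal among deterministic algorithms (Theorem 3.5).
- (C3) Our main result (Theorem 3.6) concerns the nearest solution in infinite dimension. For every kernel satisfying condition (K) of Section 3.1, the minimax error $E_n$ of all adaptive deterministic algorithms satisfies
$$cR\max\Big\{\frac{G_n}{\sqrt{n+1}},\,G_{\lceil 13n\log_2(3n)\rceil}\Big\}\le E_n\le RG_n .$$
- (C4) We deduce the optimal order for Sobolev paths and the optimal complexity exponent for paths with unknown real exponents (Section 5).

Several ingredients are borrowed. The Riccati recursion is of the type used in control and filtering with limited information [14, 15], and the ellipsoidal error bound is in the spirit of optimal recovery [16]. The lower bounds use resisting oracles [17], the variance argument behind Kirszbraun's theorem [18], and multiplicative weights [19]. The main new step is to make a single nonexpansive mapping reveal its regularization path no faster than the Riccati recursion does.

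## 2. PRELIMINARIES

Throughout, $\mathcal H$ is a real Hilbert space, and $f\otimes f$ is the operator $\xi\mapsto\langle f,\xi\rangle f$.

**Lemma 2.1** ([3]). *Let $U:\mathcal H\to\mathcal H$ be nonexpansive with $\operatorname{Fix}(U)\ne\emptyset$, and let $z_0\in\mathcal H$. For $t>0$ let $x(t)$ be the fixed point of $U_t=(tz_0+U)/(1+t)$. Then $x(t)$ converges strongly, as $t\to0$, to the point of $\operatorname{Fix}(U)$ nearest to $z_0$.*

**Lemma 2.2** (Kirszbraun; see [18]). *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

**Lemma 2.3** ([20]). *A correspondence with closed graph and nonempty convex values from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point.*

**Definition 2.4.** Let $\mathcal K$ be a Hilbert space of real functions on a set $J$ with reproducing kernel $K$. Thus $f(a)=\langle f,k_a\rangle$ with $k_a=K(\cdot,a)$. We assume $k_a\neq0$ for all $a$. The space $\mathcal K(\mathcal H)$ consists of the functions $x=\sum_if_ie_i$, with $(e_i)$ orthonormal in $\mathcal H$ and $\|x\|^2=\sum_i\|f_i\|^2<\infty$. For $\psi\in\mathcal K$ put $x[\psi]=\sum_i\langle f_i,\psi\rangle e_i$, so that $x[k_a]=x(a)$.

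**Definition 2.5.** Let $\gamma:J\to(0,1]$, $\kappa=1-\gamma^2$ and $\nu=\kappa/\gamma^2$. A *schedule* is a sequence $a_1,\dots,a_n$ in $J$. Write $\phi_j=k_{a_j}$, and write $\gamma_j,\kappa_j,\nu_j$ for the values at $a_j$. Starting from $P_0=I$ on $\mathcal K$, define
$$\sigma_j^2=\langle P_{j-1}\phi_j,\phi_j\rangle,\qquad \ell_j=\frac{P_{j-1}\phi_j}{\sigma_j^2},\qquad P_j=P_{j-1}-\kappa_j\sigma_j^2\,\ell_j\otimes\ell_j. \tag{2.1}$$
For $\psi\in\mathcal K$ put
$$G_n(\psi)=\inf_{a_1,\dots,a_n}\langle P_n\psi,\psi\rangle^{1/2}.$$
We also write $|f|_j^2=\langle P_j^{-1}f,f\rangle$, and $|x|_j^2=\sum_i|f_i|_j^2$ for $x\in\mathcal K(\mathcal H)$.

Recursion (2.1) is the Kalman covariance update for a Gaussian process with covariance $K$, observed at $a_j$ with signal-to-noise ratio $\nu_j$. Each observation carries $\log(1/\gamma_j)$ nats of information.

**Lemma 2.6.** *The following hold.*

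- (i) *$P_j^{-1}=P_{j-1}^{-1}+\nu_j\sigma_j^{-2}\phi_j\otimes\phi_j$, $\;0\preceq P_j\preceq P_{j-1}$, and $\langle P_j\phi_j,\phi_j\rangle=\gamma_j^2\sigma_j^2$.*
- (ii) *$\langle P_j\xi,\xi\rangle=\gamma_j^2\langle P_{j-1}\xi,\xi\rangle+\kappa_j\min_{c\in\mathbb R}\langle P_{j-1}(\xi-c\phi_j),\xi-c\phi_j\rangle$.*
- (iii) *If $D,D'\in\mathcal K(\mathcal H)$ and $D-D'=\ell_j(\cdot)w$ with $w\in\mathcal H$, then*
$$|D'|_j^2-|D|_{j-1}^2=\sigma_j^{-2}\big(\gamma_j^{-2}\|D'(a_j)\|^2-\|D(a_j)\|^2\big).$$

*Proof.* Part (i) follows from (2.1) and the Sherman–Morrison formula. Part (ii) follows by minimizing the quadratic in $c$.

For (iii), note that $\ell_j(a_j)=1$, and write $f=f^\circ+f(a_j)\ell_j$ with $f^\circ(a_j)=0$. Since $P_{j-1}^{-1}\ell_j=\phi_j/\sigma_j^2$ and $1+\nu_j=\gamma_j^{-2}$,
$$|f|_{j-1}^2=|f^\circ|_{j-1}^2+\frac{f(a_j)^2}{\sigma_j^2},\qquad |f|_j^2=|f^\circ|_{j-1}^2+\frac{f(a_j)^2}{\gamma_j^2\sigma_j^2}.$$
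Corresponding coordinates of $D$ and $D'$ have the same $f^\circ$. Summing over the coordinates gives (iii). $\square$

## 3. MAIN RESULTS

We formulate the problems, compare with earlier methods, and then prove the upper and lower bounds.

### 3.1. Problem Formulation

Let $\mathcal A_1\subset\mathcal H$ and $\mathcal A_2\subset\mathcal H_2$ be nonempty closed convex sets in Hilbert spaces, let $A:\mathcal H\to\mathcal H_2$ be bounded and linear, and let $\mathcal T:\mathcal A_1\to\mathcal A_1$ be nonexpansive. The problem of [1] is to find $d\in\operatorname{Fix}(\mathcal T)$ with $Ad\in\mathcal A_2$ such that
$$\beta_1(d,e)+\beta_2(a,d,e)\ge0,\qquad \theta_1(Ad,v)+\theta_2(u,Ad,v)\ge0$$
for all $a,e\in\mathcal A_1$ and $u,v\in\mathcal A_2$. We assume that a solution exists. We also assume that the two inequalities have firmly nonexpansive resolvents $S^\beta,S^\theta$ whose fixed points are their solutions.

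For $\chi>0$ with $\chi\|A\|^2<1$, each step of the algorithm of [1] evaluates
$$U=\mathcal T S^\beta V,\qquad V=I-\chi A^*(I-S^\theta)A.$$
Firm nonexpansiveness of $I-S^\theta$ gives
$$\|Vx-Vy\|^2\le\|x-y\|^2-\chi\|(I-S^\theta)Ax-(I-S^\theta)Ay\|^2,$$
so $U$ is nonexpansive. If $Ux=x$, none of the three factors can decrease the distance to a solution. This forces $S^\theta Ax=Ax$, then $S^\beta x=x$, then $\mathcal Tx=x$. Hence $\operatorname{Fix}(U)$ is the solution set. Every nonexpansive $U:\mathcal H\to\mathcal H$ with a fixed point arises in this way, from zero equilibrium functions on the whole spaces.

**Problem (N): the nearest solution.** Let $J=[0,\tau]$ and $\gamma(t)=1/(1+t)$. Let $U_t$ and $x(t)$ be as in Lemma 2.1, with $U_0=U$ and $x(0)=q$. Knowing that $\|x-z_0\|\le R$ in $\mathcal K(\mathcal H)$, approximate $q$ from $n$ evaluations of $U$.

A *deterministic algorithm* chooses each query, and its output, as an arbitrary function of the earlier answers. We write $E_n$ for the infimum, over these algorithms, of the worst-case error in (N), and we put $G_n=G_n(k_0)$. The lower bound uses the following condition.

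**(K)** *We have $\tau\le1/8$, and for some $\lambda\in(0,1]$ and $C>0$ the space $\mathcal K$ contains $1$, $t$, $t^\lambda$ and satisfies $\|k_t-k_{t'}\|\le C|t^\lambda-t'^\lambda|$.*

The point $x(t)$ solves $\langle d-Ud,e-d\rangle+t\langle d-z_0,e-d\rangle\ge0$ for all $e$. This is a trifunction inequality whose first argument $t$ is frozen. More generally, freezing the first argument of a strongly monotone trifunction produces a family of contractive resolvents. Treating such a family as a black box gives a second problem.

**Problem (F): a family of contractions.** Let $J$ be any set and $\gamma:J\to(0,1)$. For each $a$, let $U_a:\mathcal H\to\mathcal H$ be an arbitrary $\gamma(a)$-Lipschitz mapping, with fixed point $x(a)$. Knowing that $\|x-z_0\|\le R$, approximate $(x-z_0)[\psi]$ from $n$ evaluations $U_{a_j}y_j$.

### 3.2. Comparison with Existing Results

TABLE 1. Guarantees for anchored and extrapolated methods.

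| Work | Additional hypothesis | Guarantee | Optimality |
|---|---|---|---|
| [1, 5] | None | Strong convergence | — |
| [6, 7] | None, or contractivity | Residual bound | Exact |
| [8] | Hölder error bound | Distance to $q$, at best $n^{-1/2}$ | — |
| [10] | Finite expansion of the path | Higher polynomial order | — |
| This work, (F) | Kernel bound | Riccati bound | Exact for a prescribed schedule |
| This work, (N) | Kernel bound with (K) | Distance to $q$ at most $RG_n$ | Within $O(\sqrt n)$ in error, or $O(\log n)$ in cost |

### 3.3. Convergence Analysis

The algorithm keeps an estimate $X_j$ of the whole path. Given a schedule, put $X_0\equiv z_0$ and
$$y_j=X_{j-1}(a_j),\qquad X_j(a)=X_{j-1}(a)+\ell_j(a)\,(U_{a_j}y_j-y_j). \tag{3.1}$$
The coefficients depend only on $K$, $\gamma$ and the schedule. In particular, $R$ need not be known. In Problem (N), the choice $K\equiv1$ gives $\ell_j\equiv1$, and (3.1) becomes Halpern's iteration.

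**Theorem 3.1.** *In Problems (N) and (F), for every schedule and every $\psi\in\mathcal K$,*
$$\|(x-X_n)[\psi]\|\le R\,\langle P_n\psi,\psi\rangle^{1/2}.$$
*In particular, $E_n\le RG_n$.*

*Proof.* Put $D_j=x-X_j$. Then $D_{j-1}(a_j)=x(a_j)-y_j$ and $D_j(a_j)=U_{a_j}x(a_j)-U_{a_j}y_j$. Hence $\|D_j(a_j)\|\le\gamma_j\|D_{j-1}(a_j)\|$. Lemma 2.6(iii) gives $|D_n|_n\le|D_0|_0\le R$. Now apply $\langle f,\psi\rangle^2\le|f|_n^2\langle P_n\psi,\psi\rangle$ to each coordinate of $D_n$. $\square$

### 3.4. Optimality

In this subsection $\mathcal H$ is infinite-dimensional and $\psi\ne0$. By translation we take $z_0=0$. The adversary builds a path $\sum_ig_ie_i$, reveals one coordinate per query, and keeps the coordinates $i>n$ hidden. We first isolate the scalar part of this construction.

**Definition 3.2.** Fix a set of admissible schedules, either a single schedule or all of $J^n$. Consider a rule assigning to each of them functions $g_1,\dots,g_N\in\mathcal K$, where $N>n$ is fixed and, for $j\le n$, $g_j$ depends only on $a_1,\dots,a_j$. Put
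$$F_j(\xi)^2=\sup\sum_{i>j}\langle g_i,\xi\rangle^2,\qquad W_j(\xi)^2=\langle g_j,\xi\rangle^2+F_j(\xi)^2,$$
with the supremum over all admissible continuations of $a_1,\dots,a_j$. The rule is a *strategy of value $\delta$* if, for all admissible schedules and all $j\le n$,

- (S1) $\sum_i\|g_i\|^2\le1$ and $\sum_{i>n}\langle g_i,\psi\rangle^2\ge\delta^2$;
- (S2) $g_j(a_j)\ge\sqrt{\kappa_j}\,W_j(\phi_j)$.

It is *stable* if, in addition, for each schedule and each $j\le n$ there is $b\in\mathbb R$ with

- (S3) $\kappa_jW_j(\xi)^2-2b\langle g_j,\xi\rangle+b^2\le10\kappa_j\|\xi-\phi_j\|^2$ for all $\xi\in\mathcal K$.

Under (S1), $F_j$ and $W_j$ are seminorms and $W_j\le F_{j-1}\le\|\cdot\|$.

**Lemma 3.3.** *Assume (S1) and put $w=W_j(\phi_j)$. If $2\kappa_jw^2\le g_j(a_j)^2$ and $\|g_j\|w\le g_j(a_j)$, then (S2) and (S3) hold for this $j$.*

*Proof.* (S2) is immediate. Let $r=\|\xi-\phi_j\|$, so that $W_j(\xi)\le w+r$. If $\kappa_jw=0$, take $b=0$. Otherwise take $b=2\kappa_jw^2/g_j(a_j)$. Then $b^2\le2\kappa_jw^2$ and $b\langle g_j,\xi\rangle\ge2\kappa_jw(w-r)$. The left side of (S3) is therefore at most $\kappa_j(r^2+6wr-w^2)\le10\kappa_jr^2$. $\square$

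**Lemma 3.4.** *Let $n^*=\lceil13n\log_2(3n)\rceil$.*

- (i) *For a single schedule there is a strategy of value $\langle P_n\psi,\psi\rangle^{1/2}$.*
- (ii) *On $J^n$ there is a stable strategy of value $G_n(\psi)/\sqrt{n+1}$.*
- (iii) *On $J^n$ there is a strategy of value $G_{n^*}(\psi)/\sqrt2$. It is stable if $\kappa\le1/4$ on $J$.*

*In Problem (N) under (K), the strategies in (ii) and (iii) depend continuously on the schedule.*

*Proof.* Put $h=P_n\psi/\langle P_n\psi,\psi\rangle^{1/2}$. Then $|h|_n=1$ and $\langle h,\psi\rangle=\langle P_n\psi,\psi\rangle^{1/2}$.

(i) Let $N=n+1$ and $g_N=h$. For $j=n,\dots,1$ define
$$g_j=\Big(\nu_j\sum_{i>j}g_i(a_j)^2\Big)^{1/2}\ell_j.$$
Then (S2) holds with equality. Let $D_j=\sum_{i>j}g_ie_i$ with $(e_i)$ orthonormal. We have $\|D_j(a_j)\|=\gamma_j\|D_{j-1}(a_j)\|$. Lemma 2.6(iii) gives $\sum_i\|g_i\|^2=|D_0|_0^2=|D_n|_n^2=1$.

(ii) Let $N=n+1$, $g_j=\sqrt{\kappa_j/N}\,\sigma_j\ell_j$ and $g_N=h/\sqrt N$. By telescoping (2.1) and using $h\otimes h\preceq P_n$,
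$$N\sum_{i\ge j}g_i\otimes g_i\preceq P_{j-1}\preceq I.$$
Thus $\|g_i\|^2\le1/N$ and $W_j(\xi)^2\le\langle P_{j-1}\xi,\xi\rangle/N$. This gives (S1) and (S2). With $b=\sqrt{\kappa_j/N}\,\sigma_j$, the left side of (S3) is at most $\frac{\kappa_j}N\langle P_{j-1}(\xi-\phi_j),\xi-\phi_j\rangle$.

(iii) *Step 1 (Construction).* Let $N=2n$ and $L=4\log_2(3n)$, and put $\phi_j=\psi$ for $j>n$. Define recursively
$$Q_j=I+L\sum_{i\le\min(j-1,n)}2^{d_{ij}}\frac{\nu_i}{s_i^2}\,\phi_i\otimes\phi_i,\qquad d_{ij}=\frac{L\nu_i}{s_i^2}\sum_{i<l<j}\langle h_l,\phi_i\rangle^2,$$
$$s_j^2=\langle Q_j^{-1}\phi_j,\phi_j\rangle,\qquad h_j=Q_j^{-1}\phi_j/s_j,\qquad g_j=h_j/\sqrt N.$$
Since $\langle Q_jh_j,h_j\rangle=1$, we have $\|h_j\|\le1$ and
$$\sum_{i\le\min(j-1,n)}2^{d_{ij}}(d_{i,j+1}-d_{ij})\le1.$$
Each increment therefore lies in $[0,1]$, where $2^r\le1+r$. So the existing weights $2^{d_{ij}}$ grow by at most $1$ in total at each of the $2n$ steps. Each of the $n$ weights enters with value $1$. Writing $d_i=d_{i,N+1}$, we obtain
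$$\sum_{i\le n}2^{d_i}\le3n,\qquad\text{hence}\qquad d_i\le L/4. \tag{3.2}$$

*Step 2 (Conditions (S2) and (S3)).* Estimate (3.2) holds for every schedule, and $g_j(a_j)=s_j/\sqrt N$. Hence $\nu_jF_j(\phi_j)^2\le g_j(a_j)^2/4$, and so
$$\kappa_jW_j(\phi_j)^2\le(\kappa_j+\gamma_j^2/4)\,g_j(a_j)^2.$$
This proves (S2). If $\kappa_j\le1/4$, it also proves the first hypothesis of Lemma 3.3. For $l\ge j$ we have $Q_l\succeq Q_j$, so $|\langle h_l,\phi_j\rangle|\le s_j$. Thus $W_j(\phi_j)\le s_j$, which gives the second hypothesis.

*Step 3 (Value).* Consider the longer schedule that repeats $a_i$ exactly $m_i=\lceil L2^{d_i}\rceil$ times, for $i=1,\dots,n$ in turn. By (3.2) its length is at most $3nL+n\le n^*$. We claim that after block $i$ its Riccati operator $P$ satisfies
$$P^{-1}\succeq I+\sum_{l\le i}m_l\nu_ls_l^{-2}\phi_l\otimes\phi_l.$$
Indeed, the claim for $i-1$ gives $P^{-1}\succeq Q_i$ throughout block $i$. So $\sigma\le s_i$ there, and each step adds at least $\nu_is_i^{-2}\phi_i\otimes\phi_i$ by Lemma 2.6(i).

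At the end, $P^{-1}\succeq Q_{N+1}$. Hence $s_j^2\ge\langle P\psi,\psi\rangle\ge G_{n^*}(\psi)^2$ for $n<j\le N$. Summing $\langle g_j,\psi\rangle^2=s_j^2/N$ over these $j$ gives (S1).

Finally, under (K) the map $t\mapsto k_t$ is continuous, and all denominators above are positive. This proves continuity. $\square$

**Theorem 3.5.** *Consider Problem (F) with $\mathcal H$ infinite-dimensional.*

- (i) *If the schedule is prescribed and the points $y_j$ may be chosen adaptively, the deterministic minimax error equals $R\langle P_n\psi,\psi\rangle^{1/2}$. Algorithm (3.1) attains it simultaneously for all $n$ and $\psi$.*
- (ii) *If the $a_j$ may also be chosen adaptively, the deterministic minimax error lies between $R\max\{G_n(\psi)/\sqrt{n+1},\,G_{n^*}(\psi)/\sqrt2\}$ and $RG_n(\psi)$.*

*Proof.* By scaling, let $R=1$. By Theorem 3.1 and Lemma 3.4, it suffices to show that a strategy of value $\delta$ forces an error of at least $\delta$. Write $U_a=\gamma(a)V_a$, with $V_a$ to be nonexpansive, and regard the queries as requests for $u_j=V_{a_j}y_j$.

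*Step 1 (The invariant).* Put $p_0=0$. At query $j$, let $\mathcal V$ be the span of $y_1,\dots,y_j$ and all earlier $u_i$ and $e_i$. Choose a unit vector $e_j\perp\mathcal V$ and put $p_j=p_{j-1}+g_je_j$. We answer $u_j=v+me_j$, with $v\in\mathcal V$ and $m\in\mathbb R$, so that
$$\|u_i-u_l\|\le\|y_i-y_l\|,\qquad \Big\|u_i-\frac{p_j(a)}{\gamma(a)}\Big\|^2+\nu(a)F_j(k_a)^2\le\|y_i-p_j(a)\|^2 \tag{3.3}$$
whenever $i,l\le j$ and $a_i=a_l=a$.

For $i<j$, passing from $j-1$ to $j$ changes the left side minus the right side of the second inequality by $\nu(a)(W_j(k_a)^2-F_{j-1}(k_a)^2)\le0$. So the old inequalities persist. With $p=p_{j-1}$, the new ones say that the following quantities are nonpositive:
$$\begin{aligned}\Psi(i)&=\|v-u_i\|^2-\|y_j-y_i\|^2+m^2,\\ \Psi(a)&=\Big\|v-\frac{p(a)}{\gamma(a)}\Big\|^2-\|y_j-p(a)\|^2+m^2-\frac{2m\,g_j(a)}{\gamma(a)}+\nu(a)W_j(k_a)^2.\end{aligned}\tag{3.4}$$

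*Step 2 (The answer).* Put $w=\sqrt{\nu_j}\,W_j(\phi_j)$. Send $y_i$ to $(u_i,0)$ for each $i<j$ with $a_i=a_j$, and send $p(a_j)$ to $(p(a_j)/\gamma_j,w)$. By (3.3) at stage $j-1$, this mapping into $\mathcal V\oplus\mathbb R$ is nonexpansive. Let $(v,m)$ be the value at $y_j$ of a nonexpansive extension. Replacing $m$ by $|m|$, we may assume $m\ge0$. By (S2), $g_j(a_j)/\gamma_j\ge w$. Hence the required quantities in (3.4) are nonpositive.

*Step 3 (Two indistinguishable instances).* After $n$ queries, choose orthonormal $e_{n+1},\dots,e_N$ orthogonal to all earlier vectors, and put
$$x^\pm=p_n\pm\sum_{i>n}g_ie_i.$$
By (3.3), $\|u_i-x^\pm(a)/\gamma(a)\|\le\|y_i-x^\pm(a)\|$ for $a=a_i$. Lemma 2.2 gives nonexpansive $V_a^\pm$ that agree with the answers and send $x^\pm(a)$ to $x^\pm(a)/\gamma(a)$. By (S1), both families are admissible and $\|x^+[\psi]-x^-[\psi]\|\ge2\delta$. The algorithm returns the same output for both, so it errs by at least $\delta$ on one of them. $\square$

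Problem (N) is harder for the adversary. All the $U_t$ come from one mapping $U$, so each answer must be consistent with every earlier answer and with the entire path.

**Theorem 3.6.** *Let $\mathcal H$ be infinite-dimensional and let $\mathcal K$ satisfy (K). There is $c>0$, depending only on $\mathcal K$, such that for all $n\ge1$ and $R>0$,*
$$cR\max\Big\{\frac{G_n}{\sqrt{n+1}},\,G_{n^*}\Big\}\le E_n\le RG_n.$$
*More generally, $E_n\ge cR\delta$ whenever $\psi=k_0$ admits a continuous stable strategy of value $\delta$ on $J^n$.*

*Proof.* Here $\kappa(t)=1-(1+t)^{-2}$ is concave and $2$-Lipschitz, and $\kappa(t)\le2t\le1/4$. By Theorem 3.1 and Lemma 3.4, it suffices to prove the last assertion.

Put $s(t)=t^\lambda$ and $\tilde k_t=(1+t)k_t$. By (K), there is $\Lambda$ such that $k_t$ and $\tilde k_t$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz as functions of $s$. Since $r^\lambda\ge r$ on $[0,1]$,
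$$\max(t,t')\,|s(t)-s(t')|\le|t-t'|. \tag{3.5}$$

*Step 1 (Slack along the path).* Let $M=5\Lambda$ and $\alpha(t)=M(4-t^\lambda-4t)$, which belongs to $\mathcal K$. Let $p=\alpha e_0+\Phi$, where $e_0$ is a unit vector and $\Phi\in\mathcal K(e_0^\perp)$ has norm at most $1$. Write $\Delta$ for the increment from $t'$ to $t>t'$. We claim that
$$\|\Delta p\|^2-\|\Delta((1+t)p)\|^2\ge M^2\,\Delta t\,\Delta s. \tag{3.6}$$

We have $\Delta\alpha=-M(\Delta s+4\Delta t)$ and $M\le(t\alpha)'\le4M$. So the $e_0$ coordinate contributes
$$\Delta(t\alpha)\big(2|\Delta\alpha|-\Delta(t\alpha)\big)\ge M^2\Delta t\,(2\Delta s+4\Delta t).$$
Also $\|\Delta\Phi\|\le\Lambda\Delta s$, and $\|\Delta(t\Phi)\|\le2\Lambda\Delta t$ by (3.5). So $\Phi$ contributes at least $-4\Lambda^2\Delta t(\Delta s+\Delta t)$. This proves (3.6).

*Step 2 (Choosing the answer).* We repeat Step 1 of the previous proof with $p_0=\alpha e_0$ and $u_j=Uy_j$. We now require (3.3) for all $i,l\le j$ and all $a=t\in J$. The old inequalities persist as before. A query does not specify $a_j$, so the adversary may choose it. We need $a_j$, $v$ and $m$ such that the function $\Psi$ in (3.4) is nonpositive on the compact space
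$$\Omega=\{1,\dots,j-1\}\sqcup J.$$

Define $(Y,Z)=(y_i,u_i)$ at an index $i$, and $(Y,Z)=(p(t),(1+t)p(t))$ at $t\in J$. For a probability measure $\mu$ on $\Omega$ and a point $\bar t\in J$, let $\Psi_{\mu,\bar t}$ be (3.4) with
$$a_j=\bar t,\qquad v=\int_\Omega Z\,d\mu,\qquad m=\int_J\langle g_j,\tilde k_t\rangle\,d\mu(t).$$
Give the measures the weak* topology. The strategy is continuous, and $F_j$ is a supremum over a compact set of continuations. Hence $\Psi_{\mu,\bar t}(\omega)$ is jointly continuous in $(\mu,\bar t,\omega)$.

Apply Lemma 2.3 to the correspondence
$$(\mu,\bar t)\mapsto\Big\{\mu':\int\Psi_{\mu,\bar t}\,d\mu'=\max_\Omega\Psi_{\mu,\bar t}\Big\}\times\Big\{\bar t+\int_J(t-\bar t)\,d\mu\Big\}.$$
At a fixed point, $\max\Psi=\int\Psi\,d\mu$ and $\int_J(t-\bar t)\,d\mu=0$. It remains to show that $\int\Psi\,d\mu\le0$.

*Step 3 (Reduction to the path).* Since $v$ is the mean of $Z$, and the mean of $Y$ minimizes $y\mapsto\int\|y-Y\|^2d\mu$,
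$$\int\Psi\,d\mu\le\frac12\iint\big(\|Z-Z'\|^2-\|Y-Y'\|^2\big)\,d\mu\,d\mu-m^2+\int_J\nu(t)W_j(k_t)^2\,d\mu.$$
Pairs of indices contribute at most $0$ to the double integral. This settles the case $\mu(J)=0$.

Otherwise put $\pi=\mu(J)$ and $\mu_J=\mu|_J/\pi$, so that $\mu_J$ has mean $\bar t$. For an index paired with $t\in J$, the integrand is at most $-\nu(t)W_j(k_t)^2$, by (3.3) and $W_j\le F_{j-1}$. For pairs in $J$ we use (3.6) and the covariance identity
$$\Gamma:=\frac12\iint(t-t')(s(t)-s(t'))\,d\mu_J\,d\mu_J=\int|t-\bar t|\,|s(t)-s(\bar t)|\,d\mu_J.$$
Put $w(t)=W_j(\tilde k_t)$, so that $\nu(t)W_j(k_t)^2=\kappa(t)w(t)^2$. Collecting the terms gives
$$\int\Psi\,d\mu\le\pi^2\Big[\int\kappa w^2\,d\mu_J-\Big(\int\langle g_j,\tilde k_t\rangle\,d\mu_J\Big)^2-M^2\Gamma\Big]. \tag{3.7}$$

*Step 4 (Use of stability).* The function $w$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $s$. Jensen's inequality gives $\int\kappa\,d\mu_J\le\kappa(\bar t)$. Therefore
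$$\int(\kappa-\kappa(\bar t))\,w^2\,d\mu_J\le\int(\kappa-\kappa(\bar t))(w^2-w(\bar t)^2)\,d\mu_J\le4\Lambda^2\Gamma.$$
Apply (S3) to $\xi=\tilde k_t/(1+\bar t)$ and multiply by $(1+\bar t)^2$. With $b'=(1+\bar t)b$, the bound $\kappa(\bar t)\le2\bar t$ and (3.5) give
$$\kappa(\bar t)w(t)^2-2b'\langle g_j,\tilde k_t\rangle+b'^2\le20\Lambda^2|t-\bar t|\,|s(t)-s(\bar t)|.$$
Integrate, and use $-r^2\le-2b'r+b'^2$ with $r=\int\langle g_j,\tilde k_t\rangle\,d\mu_J$. The bracket in (3.7) is then at most $(24\Lambda^2-M^2)\Gamma\le0$. Thus (3.3) holds at stage $j$.

*Step 5 (The two mappings).* Define $x^\pm=p_n\pm\sum_{i>n}g_ie_i$ as before. For each sign, (3.3) and (3.6) show that
$$y_i\mapsto u_i\quad(i\le n),\qquad x^\pm(t)\mapsto(1+t)x^\pm(t)\quad(t\in J)$$
is a well-defined nonexpansive mapping. Extend it to $U^\pm$ by Lemma 2.2.

The point $x^\pm(0)$ is fixed by $U^\pm$, and $x^\pm$ is the path of $U^\pm$. By Lemma 2.1, $x^\pm(0)$ is the nearest fixed point. Both mappings produce the same answers. Moreover, $\|x^+(0)-x^-(0)\|\ge2\delta$ and $\|x^\pm\|^2\le1+\|\alpha\|^2$. Scaling gives $E_n\ge R\delta/\sqrt{1+\|\alpha\|^2}$. $\square$

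**Corollary 3.7.** *Under the hypotheses of Theorem 3.6, if $G_n$ decays faster than every power of $n$, then $\log E_n/\log G_n\to1$.*

*Proof.* By Theorem 3.6, $\log E_n=\log G_n+O(\log n)$. $\square$

For such classes, (3.1) with an optimal schedule therefore attains even the optimal constant in the exponent.

## 4. NUMERICAL EXAMPLES

**Example 4.1.** On $\mathbb R$, the trifunction $\beta_2(a,d,e)=(d-a)(e-d)$ with $a$ frozen has resolvent $U_ay=(y+a)/2$ and solution $x(a)=a$. Take $z_0=0$, $\gamma\equiv1/2$, $a_j=j$ and $K(a,b)=1+ab$, so that $\|x\|=1$. Recursion (2.1) gives
$$\sigma_1^2=2,\qquad\sigma_2^2=\tfrac{13}8,\qquad\sigma_3^2=\tfrac{29}{26},\qquad\sigma_4^2=\tfrac{30593}{48256}.$$
By Theorem 3.5, $\sigma_n/2$ is the minimax error for $x(n)$ over the whole class in infinite dimension. Table 2 compares it with the errors on this instance.

TABLE 2. Errors in approximating $x(n)$.

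| $n$ | Minimax error | Algorithm (3.1) | Iteration $z_n=U_nz_{n-1}$ |
|---|---|---|---|
| 1 | 0.707 | 0.500 | 0.500 |
| 2 | 0.637 | 0.625 | 0.750 |
| 3 | 0.528 | 0.519 | 0.875 |
| 4 | 0.398 | 0.352 | 0.938 |

**Example 4.2.** In the numerical example of [1], $Uz=0.15z$ and $z_0=1$, so $x(t)=t/(t+0.85)$. This path is smooth. Corollary 5.1 below therefore applies for every $p$, whereas the error observed in [1] has order $1/n$.

## 5. APPLICATIONS

We apply the results to Problem (N), with $\mathcal H$ infinite-dimensional and $\tau\le1/8$. The constants $c,C>0$ do not depend on $n$.

### 5.1. Application to Paths of Finite Smoothness

**Corollary 5.1.** *Let $\mathcal K$ be the Sobolev space $H^p(0,\tau)$, where $p\ge2$ is an integer. Then*
$$cRn^{1/2-p}\le E_n\le CRn^{1/2-p}.$$
*Algorithm (3.1) attains the upper bound for all $n$ along one infinite schedule.*

*Proof.* Condition (K) holds with $\lambda=1$. For the current Riccati operator $P$, put $\sigma(t)=\|P^{1/2}k_t\|$. No step increases $\sigma$, and a step at $t$ divides $\sigma(t)$ by $1+t$.

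For $h=\tau,\tau/2,\tau/4,\dots$, use the nodes $ih/p$ with $1\le i\le p$. By Lagrange interpolation and Taylor's formula, each $t\in[0,h]$ has weights $c_i$ with
$$\sum_i|c_i|\le C,\qquad\Big\|k_t-\sum_ic_ik_{ih/p}\Big\|\le Ch^{p-1/2}.$$
Suppose $\sigma\le h^{p-1/2}$ at these nodes, as can be arranged for $h=\tau$ in finitely many steps. Since $P\preceq I$, it follows that $\sigma\le Ch^{p-1/2}$ on $[0,h]$. Then $O(1/h)$ further steps give the same hypothesis for $h/2$. Summing the costs gives $\sigma(0)\le Cn^{1/2-p}$ after $n$ steps.

For the lower bound, let $f$ be the function $(\frac1{8n}-t)_+^p$ divided by its norm. Then $f(0)\ge cn^{1/2-p}$. Take $g_1=\dots=g_{2n}=f/\sqrt{2n}$. We have $W_j(k_t)\le f(t)$, and $2\kappa(t)\le1/(2n)$ wherever $f(t)\neq0$. By Lemma 3.3, this is a continuous stable strategy of value $f(0)/\sqrt2$. Apply Theorem 3.6. $\square$

### 5.2. Application to Paths with Unknown Exponents

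Richardson extrapolation needs the exponents of the expansion. We now assume only a lower bound $\lambda\in(0,1]$ for them. Let $\mathcal D_\lambda$ be the class of problems whose path on $[0,\tau]$ has the form
$$x(t)=q+\int_{[\lambda,\infty)}(t/\tau)^r\,d\mathbf m(r),\qquad\|q-z_0\|+|\mathbf m|\le1,$$
where $\mathbf m$ is an $\mathcal H$-valued measure of total variation $|\mathbf m|$. This includes absolutely convergent series with arbitrary real exponents $r\ge\lambda$.

**Corollary 5.2.** *For $n\ge2$, the deterministic minimax error on $\mathcal D_\lambda$ lies between*
$$c\exp\big(-Cn^{1/4}\sqrt{\log n}\big)\qquad\text{and}\qquad C\exp\big(-cn^{1/4}\big).$$
*Hence accuracy $\varepsilon$ costs $\log^{4+o(1)}(1/\varepsilon)$ evaluations.*

*Proof.* Let $\mathcal L$ be the Laplace transform. We identify the Hardy space $\mathbb H^2$ of the right half-plane with $\mathcal L(L^2(0,\infty))$, carrying the $L^2$ norm.

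*Step 1 (Upper bound).* Put $v=\log(\tau/t)$ and restrict to $v\ge2$. Let $\mathcal K$ consist of the real functions $f=c_0+(1+v)e^{-\lambda v}F(v)$ with $F\in\mathbb H^2$, normed by $\|f\|^2=c_0^2+\|F\|^2$. For every problem in $\mathcal D_\lambda$, the function $e^{\lambda v}(x-q)$ is bounded by $|\mathbf m|$ on the half-plane, so $\|x-z_0\|\le1$.

Let $N\ge4$ and $\zeta_i=1+i/N$ for $1\le i\le N$. Use each node $v=1+\zeta_i$ exactly $C_1N$ times, so that $n=C_1N^2$. Since $\|P_n^{1/2}k_0\|=\max\{|c_0|:|f|_n\le1\}$, fix $f$ with $|f|_n\le1$. Then $\|f\|\le1$, and Lemma 2.6(i) gives $|f|\le Ce^{-cC_1N}$ at the nodes.

As a function of $\zeta=v-1$, $\varphi=f/(1+v)$ is bounded by $2$ on the right half-plane. Let $B=\prod_i\frac{\zeta-\zeta_i}{\zeta+\zeta_i}$, and let $B_i$ omit the $i$th factor. Then
$$|B_i(\zeta_i)|\ge\frac{(i-1)!\,(N-i)!}{(4N)^{N-1}}\ge(8e)^{-N}.$$
For a large fixed integer $C_1$, the interpolant $\sum_i\varphi(\zeta_i)B_i/B_i(\zeta_i)$ is thus bounded by $e^{-N}$. Subtracting it and applying the maximum principle gives $|\varphi|\le3|B|+e^{-N}$. At $\zeta=\sqrt N$ we have $|B|\le e^{-2\sqrt N}$, so
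$$|c_0|\le(1+v)(|\varphi|+e^{-\lambda v})\le C\sqrt N\,e^{-\lambda\sqrt N}.$$
Theorem 3.1 gives the upper bound.

*Step 2 (A kernel for the lower bound).* Now put $w=\log(e\tau/t)\ge1$ and
$$K^\circ(t,t')=\frac{e^{-\lambda(w+w')}}{w+w'},\qquad K=1+tt'+(tt')^\lambda+K^\circ.$$
The space of $K^\circ$ is $\mathcal L(L^2(\lambda,\infty))$ in the variable $w$. Condition (K) holds, because $\|re^{-rw}\|_{L^2(\lambda,\infty)}\le Ce^{-\lambda w}$. Since $e^{-rw}=e^{-r}(t/\tau)^r$, every problem with $\|x-z_0\|\le1/2$ belongs to $\mathcal D_\lambda$. By Theorem 3.6, it suffices to bound $G_n$ from below.

By Lemma 2.6(ii), a Riccati step is monotone and homogeneous in $P$, and its result dominates $\gamma_j^2P$. Deleting all nodes $t_j<1/n$ therefore increases $\|P_n^{1/2}k_0\|$ by at most a factor $e$. So consider a schedule of at most $n$ nodes with $1\le w_j\le\omega:=\log n$. We keep the notation $P_n$ and $|\cdot|_n$ for its final operator and norm.

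*Step 3 (A maximal determinant).* Put $\rho_j=\nu_j/\sigma_j^2$. Lemma 2.6(i) and the determinant formula for rank-one updates give
$$\det\big(\delta_{il}+\sqrt{\rho_i\rho_l}\,K(t_i,t_l)\big)=\prod_j(1+\nu_j)\le e^n.$$
Since $K^\circ\preceq K$, each principal minor $d(S)$ of $(\sqrt{\rho_i\rho_l}\,K^\circ(t_i,t_l))$ is at most $e^n$. By Cauchy's determinant formula,
$$d(S)=\prod_{i\in S}\frac{\rho_ie^{-2\lambda w_i}}{2w_i}\prod_{i<l\text{ in }S}\Big(\frac{w_i-w_l}{w_i+w_l}\Big)^2.$$
Choose $S$ maximizing $d$, where $d(\emptyset)=1$, and put $\Sigma=\sum_{i\in S}w_i$. Split $S$ into parts $S',S''$ whose sums satisfy $|\Sigma'-\Sigma''|\le\omega$. Using $\log\frac{1+r}{1-r}\ge2r$ and maximality, we get
$$\frac{4\Sigma'\Sigma''}{\omega^2}\le2\sum_{i\in S',\,l\in S''}\log\frac{w_i+w_l}{|w_i-w_l|}=\log\frac{d(S')d(S'')}{d(S)}\le\log d(S)\le n.$$
Hence $\Sigma\le\omega\sqrt{n+1}$.

Now let $B(w)=\prod_{i\in S}\frac{w-w_i}{w+w_i}$. It vanishes at $w_j$ for $j\in S$, and $d(S\cup\{j\})\le d(S)$ for $j\notin S$. So for every $j$,
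$$\rho_jB(w_j)^2\le2\omega n^2. \tag{5.1}$$

*Step 4 (A test function).* Expanding $1/B=\prod_{i\in S}\big(1+\frac{2w_i}{w-w_i}\big)$ gives $1/B=1+\mathcal L\eta$ for $\operatorname{Re}w>\omega$, where
$$0\le\eta(r)\le e^{\omega r}\sum_{l\ge1}\frac{(2\Sigma)^lr^{l-1}}{l!\,(l-1)!}.$$
On $[0,\lambda]$ this is at most $\Theta:=2\Sigma n\,e^{2\sqrt{2\Sigma}}$. Put
$$f=B\cdot\big(1+\mathcal L(\eta1_{[0,\lambda]})\big).$$
Multiplication by a Blaschke product is an isometry of $\mathbb H^2$. Telescoping therefore gives $\|B-1\|\le\sum_{i\in S}\sqrt{2w_i}\le2\Sigma$. Hence $f-1\in\mathbb H^2$, with norm at most $2\Sigma+\Theta$.

For $\operatorname{Re}w>\omega$ we also have $f-1=-B\,\mathcal L(\eta1_{(\lambda,\infty)})$. So the inverse transform of $f-1$ vanishes on $(0,\lambda)$. Thus $f\in\mathcal K$, and $f=1$ at $t=0$. By (5.1),
$$|f|_n^2=\|f\|^2+\sum_j\rho_jf(t_j)^2\le(1+2\Sigma+\Theta)^2+2\omega n^3(1+\Theta)^2.$$
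Consequently $\|P_n^{1/2}k_0\|\ge1/|f|_n\ge n^{-C}e^{-2\sqrt{2\Sigma}}$. The bound $\Sigma\le\sqrt{n+1}\,\log n$ completes the proof. $\square$

## 6. CONCLUSION

For regularization paths in a kernel ball satisfying (K), the deterministic cost of the nearest solution in infinite dimension is governed by the Riccati recursion (2.1). The Halpern-type algorithm (3.1) is nearly optimal for each such class. It is exactly optimal for families of contractions evaluated in a prescribed order.

The results count evaluations only. The algorithm needs the kernel in advance and may store up to $n$ vectors. We do not know whether $n^*$ in Theorem 3.6 can be replaced by $O(n)$, or whether the lower bounds hold for randomized algorithms.

## REFERENCES

[1] W.S. Abed, A.E. Hashoosh, Halpern-Type Algorithm Strong Convergence for Split Tri-Equilibrium Problems in Hilbert Spaces, 2026.

[2] Z. He, The Split Equilibrium Problem and Its Convergence Algorithms, J. Inequal. Appl. 2012 (2012), 162.

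[3] F.E. Browder, Convergence of Approximants to Fixed Points of Nonexpansive Nonlinear Mappings in Banach Spaces, Arch. Ration. Mech. Anal. 24 (1967), 82–90.

[4] B. Halpern, Fixed Points of Nonexpanding Maps, Bull. Am. Math. Soc. 73 (1967), 957–961.

[5] K.R. Kazmi, S.H. Rizvi, Iterative Approximation of a Common Solution of a Split Equilibrium Problem, a Variational Inequality Problem and a Fixed Point Problem, J. Egypt. Math. Soc. 21 (2013), 44–51.

[6] F. Lieder, On the Convergence Rate of the Halpern-Iteration, Optim. Lett. 15 (2021), 405–418.

[7] J. Park, E.K. Ryu, Exact Optimal Accelerated Complexity for Fixed-Point Iterations, in: Proceedings of the 39th International Conference on Machine Learning, 2022.

[8] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New Operator Designs for Halpern Iterations with Explicit Rates under Hölder Error Bounds, arXiv:2601.14451, 2026.

[9] A.P. Morgan, A.J. Sommese, C.W. Wampler, A Power Series Method for Computing Singular Solutions to Nonlinear Analytic Systems, Numer. Math. 63 (1992), 391–409.

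[10] F. Bach, On the Effectiveness of Richardson Extrapolation in Machine Learning, arXiv:2002.02835, 2020.

[11] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, A. Ribeiro, A Class of Prediction-Correction Methods for Time-Varying Convex Optimization, IEEE Trans. Signal Process. 64 (2016), 4576–4591.

[12] N. Bastianello, R. Carli, S. Zampieri, Internal Model-Based Online Optimization, IEEE Trans. Autom. Control 69 (2024), 689–696.

[13] L. Madden, S. Becker, E. Dall'Anese, Bounds for the Tracking Error of First-Order Online Optimization Methods, J. Optim. Theory Appl. 189 (2021), 437–457.

[14] N. Elia, S.K. Mitter, Stabilization of Linear Systems with Limited Information, IEEE Trans. Autom. Control 46 (2001), 1384–1400.

[15] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M.I. Jordan, S.S. Sastry, Kalman Filtering with Intermittent Observations, IEEE Trans. Autom. Control 49 (2004), 1453–1464.

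[16] A.A. Melkman, C.A. Micchelli, Optimal Estimation of Linear Operators in Hilbert Spaces from Inaccurate Data, SIAM J. Numer. Anal. 16 (1979), 87–105.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[18] G.J. Minty, On the Extension of Lipschitz, Lipschitz-Hölder Continuous, and Monotone Functions, Bull. Am. Math. Soc. 76 (1970), 334–339.

[19] S. Arora, E. Hazan, S. Kale, The Multiplicative Weights Update Method: A Meta-Algorithm and Applications, Theory Comput. 8 (2012), 121–164.

[20] I.L. Glicksberg, A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points, Proc. Am. Math. Soc. 3 (1952), 170–174.
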